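\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PS}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bfseries A sharp cube-root law for Toeplitz-structured normwise condition numbers of the indefinite and total least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

We ask how much smaller the structured condition number $\kappa^S$ of an indefinite least squares problem can be than the unstructured one, $\kappa$. Both numbers are normwise and relative. The perturbations of the matrix are Toeplitz or Hankel, and those of the right-hand side are arbitrary. For linear systems the ratio $\kappa/\kappa^S$ is known to be bounded in terms of the dimension. We show that for least squares problems it is unbounded in fixed dimensions, and we find the law that holds instead. With $c>0$ depending only on the dimensions, $\kappa^S\ge c\,\kappa^{1/3}$ always, and $\kappa^S\ge c\,\kappa^{1/2}$ if the signature matrix has at most one negative entry. For every number $q$ of negative entries, we construct Toeplitz problems of a suitable fixed size which attain the exponent: $1/2$ for $q\le1$ and $1/3$ for $q\ge2$. The cube-root bound has a version for partial condition numbers. It also holds for the generic total least squares problem, where a $10\times4$ example attains the exponent. The lower bounds extend, with constants depending on the structure, to every linear structure that is orthogonal to no rank-one matrix.

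\medskip
\noindent{\em AMS classification:} 65F20, 65F35, 15A12, 15B05

\medskip
\noindent{\em Keywords:} Indefinite least squares problem; Total least squares problem; Structured condition number; Partial condition number; Toeplitz matrix; Lower bound

\section{Introduction}

Given $A\in\R^{m\times n}$ with $m\ge n$ and $b\in\R^m$, the indefinite least squares (ILS) problem is
\begin{equation}\label{ils}
{\rm ILS:}\quad \min_{x\in\R^n}(b-Ax)^TJ(b-Ax),\qquad J={\rm diag}(I_p,-I_q),\quad p+q=m.
\end{equation}
We assume that $M=A^TJA$ is positive definite, so that $x=M^{-1}A^TJb$ is the unique solution \cite{BHP,CGS}. We also assume that $x\ne0$, and write $r=b-Ax$. The case $q=0$ is the linear least squares (LLS) problem. The total least squares (TLS) solution solves an ILS problem with $q=n$ \cite{CGS}.

When the matrix and its perturbations lie in a subspace $\mathbb S$, the sensitivity of $x$ is measured by a structured condition number $\kappa^S$. It never exceeds the unstructured one, $\kappa$. Expressions for it were given by Xu et al.\ \cite{XWQ} for the LLS problem, under conditions that remove the residual term, and by Li and Jia \cite{LJ} for the TLS problem. Li and Wang \cite{LW} derived expressions for the ILS and TLS problems, including the partial condition numbers, which refer to a linear function $L^Tx$. They observed ratios $\kappa/\kappa^S$ of up to about $46$ in experiments, and left open how large the ratio can be \cite[Remark 4.2]{LW}.

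For linear systems this question is well understood. Rump \cite{Rump} compared the two numbers for many structures. For Toeplitz systems the ratio is governed by cancellation in a product of two polynomials \cite{BoG,Rump,RS}, and Rump and Sekigawa \cite{RS} bounded it by an explicit exponential function of the dimension. Thus, in a fixed dimension, Toeplitz structure gains at most a constant factor. For circulant systems, Rump \cite{Rump} obtained a square-root bound by balancing the perturbations of $A$ against those of $b$. We use the same balance.

A nonzero residual adds a second term to the derivative of $x$ with respect to $A$, and the two terms may cancel. For unstructured perturbations of the ILS problem, this possibility was noted by Bojanczyk et al.\ \cite{BHP} and realized by Grcar \cite{Grcar}. We study cancellation that occurs for all structured perturbations but not for general ones. We know of no earlier sharp comparison of $\kappa^S$ and $\kappa$ that includes the residual term.

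Our results are summarized below. The perturbations of $A$ are Toeplitz or Hankel and are measured relative to $\|A\|_F$. Those of $b$ are unstructured and are measured relative to $\|b\|_2$. The constant $C$ depends only on $m$ and $n$.
\begin{center}
\begin{tabular}{l|l|l}
\hline
problem & bound & exponent attained for\\
\hline
LLS, and ILS with $q=1$ & $\kappa\le C(\kappa^S)^2$ & $n=3$, $p=4$\\
ILS with any $q\ge2$ & $\kappa\le C(\kappa^S)^3$ & $n=p=36\lceil q/2\rceil+2$\\
generic TLS & $\kappa\le C(\kappa^S)^3$ & $n=4$, $m=10$\\
\hline
\end{tabular}
\end{center}
So in a fixed dimension, a structured first-order error bound can asymptotically save one half of the digits lost by the unstructured bound if $q\le1$, and two thirds otherwise, but no more.

Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the lower bounds for the ILS problem, and Section \ref{sec4} constructs the extremal problems. Section \ref{sec5} treats the TLS problem, and Section \ref{sec6} concludes.

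\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the 2-norm of a vector or matrix, and $\e$ for the vector of ones. Let $\mathbb S\subseteq\R^{m\times n}$ be a subspace, and let $\PS$ be the orthogonal projector onto it in the Frobenius inner product. The derivative of the ILS solution is \cite{BHP,LW}
\[
x'(\Delta A,\Delta b)=M^{-1}\left(\Delta A^TJr-A^TJ\Delta A\,x+A^TJ\Delta b\right).
\]
The following is the condition number under the 2-norm in \cite[Section 4]{LW}, with scalar weights and no structure on $b$.

\begin{definition}\label{def}
Let $L\in\R^{n\times k}$, and let the weights satisfy
\begin{equation}\label{weights}
\Psi\ge\|A\|,\qquad \beta\ge\|b\|.
\end{equation}
The structured partial condition number is
\[
\kappa_L^S=\frac1{\|x\|}\max\left\{\|L^Tx'(\Delta A,\Delta b)\|:\ \Delta A\in\mathbb S,\ \frac{\|\Delta A\|_F^2}{\Psi^2}+\frac{\|\Delta b\|^2}{\beta^2}\le1\right\}.
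\]
For $\mathbb S=\R^{m\times n}$ it is denoted by $\kappa_L$. The subscript is omitted when $L=I_n$.
\end{definition}

We call $\Psi=\|A\|_F$, $\beta=\|b\|$ the \emph{relative weights}. Dividing by $\|L^Tx\|$ instead of $\|x\|$ would not change the ratio $\kappa_L/\kappa_L^S$.

As in \cite{BaG}, we work with the adjoint of the derivative. If $w=M^{-1}Ly$, then
\[
y^TL^Tx'(\Delta A,\Delta b)=\langle\Delta A,\,Jrw^T-JAwx^T\rangle+(JAw)^T\Delta b .
\]
Therefore
\begin{equation}\label{dual}
\kappa_L^S=\frac1{\|x\|}\max_{\substack{w=M^{-1}Ly\\ \|y\|=1}}\left(\Psi^2\|\PS(Jrw^T-JAwx^T)\|_F^2+\beta^2\|Aw\|^2\right)^{1/2}.
\end{equation}

The structure enters our lower bounds only through the number
\[
\gamma=\min_{\|u\|=\|v\|=1}\|\PS(uv^T)\|_F\in[0,1].
\]
It is positive exactly when no rank-one matrix is orthogonal to $\mathbb S$.

For Hankel matrices $(\eta_{i+k})$, we number rows and columns from $0$ and identify a vector $u$ with the polynomial $\sum u_iz^i$. Thus $uv$ is a product of polynomials, whereas $uv^T$ is a matrix. The projector $\PS$ averages each antidiagonal, and the antidiagonal sums of $uv^T$ are the coefficients of $uv$. Hence
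\begin{equation}\label{poly}
n^{-1/2}\|sw-ux\|\le\|\PS(sw^T-ux^T)\|_F\le\|sw-ux\|.
\end{equation}
A product of nonzero polynomials is nonzero, so $\gamma>0$. More precisely, the Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(u)\le\|u\|\le2^{\deg u}\mathcal M(u)$ \cite{Mahler}, which gives
\[
\gamma\ge n^{-1/2}\,2^{2-m-n}.
\]
Reversing the order of the columns exchanges Hankel and Toeplitz matrices and preserves $\gamma$, $\kappa$ and $\kappa^S$. It is therefore enough to construct Hankel examples.

\section{Lower bounds for the structured condition numbers of the ILS problem}\label{sec3}

Throughout this section, $\gamma>0$ and \eqref{weights} holds. In the proofs we replace $A$, $M$ and $x$ by $A/\Psi$, $M/\Psi^2$ and $x/\|x\|$, and we divide $b$, $r$ and $\beta$ by $\Psi\|x\|$. Then \eqref{dual} holds with $\Psi=1$ and has the same value as before. Moreover,
\begin{equation}\label{norm}
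\|A\|\le1,\qquad\|x\|=1,\qquad Mx=A^Tc\ \text{ with }\ \|c\|=\|b\|\le\beta,
\end{equation}
where $c=Jb$.

Put $K=\kappa^S$, $\rho=\|r\|$ and $B(u,v)=\PS(Juv^T)$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$. By \eqref{dual}, every $v\in\R^n$ satisfies
\begin{equation}\label{K1}
\|B(r,v)-B(Av,x)\|_F\le K\|Mv\|,\qquad\beta\|Av\|\le K\|Mv\|.
\end{equation}
Since $\gamma\|u\|\|v\|\le\|B(u,v)\|_F\le\|u\|\|v\|$, it follows that
\begin{equation}\label{K2}
\gamma\|Av\|\le\rho\|v\|+K\|Mv\|,\qquad\gamma\rho\|v\|\le\|Av\|+K\|Mv\|.
\end{equation}

The next lemma shows that a large ratio forces $\beta$ to be small. It also shows that, when $\beta$ is small, the residual is close to $Aw$ for a spectral truncation $w$ of $x$.

\begin{lemma}\label{lem}
In the above normalization, $K\ge1$ and
\begin{equation}\label{ratio}
\kappa_L\le2\gamma^{-1}(1+\beta^{-1})\,\kappa_L^S\quad\text{for every }L.
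\end{equation}
Suppose further that $\beta K<\gamma$. Let $w$ be the orthogonal projection of $x$ onto the span of the eigenvectors of $M$ with eigenvalues at most $\rho/K$, and let $\delta=\|Aw-r\|$. Then $\rho>0$ and
\begin{gather}
\mu_1\ge\frac{\gamma\beta\rho}{2K},\qquad\|AMw\|\le\frac{2\rho}\gamma\|Mw\|,\label{L1}\\
\|x-w\|\le\frac{2\beta K}\gamma,\qquad\|Mw\|\le\frac{2\beta\rho}\gamma,\qquad\delta\le\frac{4\beta\rho K}{\gamma^2}.\label{L2}
\end{gather}
\end{lemma}
\emph{Proof}. By \eqref{norm} and \eqref{K1},
\begin{equation}\label{one}
1=(AM^{-1}x)^Tc\le\beta\|AM^{-1}x\|\le K.
\end{equation}
For a vector $v$, let $T$ be the value at $v$ of the square root in \eqref{dual}. Then $\|Av\|\le T/\beta$ and $\gamma\rho\|v\|\le T+\|Av\|$. The unstructured counterpart of $T$ is at most
\[
\rho\|v\|+\|Av\|+\beta\|Av\|\le2\gamma^{-1}(1+\beta^{-1})T,
\]
which proves \eqref{ratio}.

Now let $\beta K<\gamma$, so that $\beta<1$. If $\rho=0$, then \eqref{K2} and \eqref{one} give $1\le\beta K/\gamma$. Hence $\rho>0$. Applying \eqref{K1} and \eqref{K2} to a unit eigenvector for $\mu_1$ gives $\gamma\rho\le(K/\beta+K)\mu_1\le2K\mu_1/\beta$.

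Put $f=x-w$. By the choice of $w$, we have $\rho\|M^{-1}f\|\le K\|f\|$ and $K\|M^2w\|\le\rho\|Mw\|$. So the first inequality in \eqref{K2} yields
\[
\gamma\|AM^{-1}f\|\le2K\|f\|,\qquad\gamma\|AMw\|\le2\rho\|Mw\|.
\]
This completes \eqref{L1}. The first two bounds in \eqref{L2} now follow from
\[
\|f\|^2=f^Tx=(AM^{-1}f)^Tc,\qquad\|Mw\|^2=(Mw)^TMx=(AMw)^Tc.
\]
Finally, $B(Aw-r,x)=\big(B(Aw,x)-B(r,w)\big)-B(r,f)$. Thus $\gamma\delta\le K\|Mw\|+\rho\|f\|\le4\beta\rho K/\gamma$. $\square$

\begin{theorem}[\bf Cube-root bound]\label{cube}
Let $\gamma>0$ and let \eqref{weights} hold. For every ILS problem \eqref{ils} and every $L$,
\begin{equation}\label{main}
\kappa_L\le34\,\gamma^{-4}(\kappa^S)^2\,\kappa_L^S.
\end{equation}
In particular, $\kappa\le34\,\gamma^{-4}(\kappa^S)^3$.
\end{theorem}
\emph{Proof}. Put $\tau=\beta K^2/\gamma^3$. By \eqref{ratio}, it suffices to show that $\tau>1/16$. Suppose that $\tau\le1/16$. Then $\beta K/\gamma\le\tau$, so all of Lemma \ref{lem} applies. We claim that
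\begin{equation}\label{two}
\rho\le2\beta K/\gamma,\qquad w^TMw\le(\beta+\delta)\delta.
\end{equation}
Taking $v=x$ in \eqref{K1} gives $\gamma\|r-Ax\|\le K\|Mx\|\le K\beta$. Since $2r=b+(r-Ax)$, the first inequality follows. For the second, let $d=Aw-r$. Then $b+d=A(x+w)$, and $A^TJd=Mw$ because $A^TJr=0$. Hence
\[
(b+d)^TJd=(x+w)^TMw=2w^TMw,
\]
and the claim is proved.

From \eqref{L2} and \eqref{two} we get $\delta\le8\tau\beta\le\beta/2$. Consequently,
\[
\frac{\gamma\beta\rho}{2K}\|w\|^2\le w^TMw\le\frac32\beta\delta\le\frac{6\beta^2\rho K}{\gamma^2},
\]
that is, $\|w\|^2\le12\tau\le3/4$. But $\|w\|^2=1-\|x-w\|^2\ge1-4\tau^2>3/4$, a contradiction. $\square$

\medskip
If $J$ has at most one negative entry, every plane in $\R^n$ contains a direction on which the forms $M$ and $A^TA$ agree. This improves the exponent.

\begin{theorem}[\bf Square-root bound]\label{square}
Let $\gamma>0$ and let \eqref{weights} hold. If $q\le1$, then $\kappa\le202\,\gamma^{-7}(\kappa^S)^2$.
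\end{theorem}
\emph{Proof}. If $\beta K\ge\gamma/4$, then \eqref{ratio} gives $\kappa\le10K^2/\gamma^2$. So assume that $\beta K<\gamma/4$. Then Lemma \ref{lem} applies, and $\|w\|\ge1/2$.

Let $Q=I_n-xx^T$. For any $v$, put $u=(x^Tv)r-Av$, so that $rv^T-Avx^T=ux^T+r(Qv)^T$. By \eqref{K1}, $\gamma\|u\|\le K\|Mv\|+\rho\|Qv\|$. Inserting this into the unstructured form of \eqref{dual}, we obtain
\begin{equation}\label{Q}
\kappa\le2\gamma^{-1}\left(K+\rho\|QM^{-1}\|\right).
\end{equation}
If $n=1$, then $Q=0$ and we are done. Otherwise let $v_1,v_2$ be orthonormal eigenvectors for $\mu_1,\mu_2$.

Recall that $Mw=A^TJd$ with $\|d\|=\delta$. By \eqref{K1} and \eqref{L1},
\[
\|w\|^2=(AM^{-1}w)^TJd\le\frac K\beta\|w\|\delta,\qquad\|Mw\|^2=(AMw)^TJd\le\frac{2\rho}\gamma\|Mw\|\delta .
\]
With the bound on $\delta$ in \eqref{L2}, these give
\begin{equation}\label{aux}
\rho^{-1}\le8K^2/\gamma^2,\qquad\|Mw\|\le8\beta\rho^2K/\gamma^3 .
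\end{equation}
Since $q\le1$, some unit vector $v\in{\rm span}(v_1,v_2)$ is annihilated by the last $q$ rows of $A$. It satisfies $\|Av\|^2=v^TMv\le\mu_2$, so \eqref{K2} gives $\gamma\rho\le\sqrt{\mu_2}+K\mu_2$. Thus $\mu_2\ge\gamma^2\rho^2/4$ or $\mu_2\ge\gamma\rho/(2K)$. Using \eqref{aux} in the first case and \eqref{L2} in the second, we find in both cases that
\[
\rho/\mu_2\le32K^2/\gamma^4,\qquad\|Mw\|/\mu_2\le32\beta K/\gamma^5 .
\]
As $x$ and $v_1$ are unit vectors,
\[
\|Qv_1\|={\rm dist}(x,\R v_1)\le\|x-w\|+\|Mw\|/\mu_2\le34\beta K/\gamma^5 .
\]
Together with \eqref{L1}, this yields
\[
\rho\|QM^{-1}\|\le\frac\rho{\mu_1}\|Qv_1\|+\frac\rho{\mu_2}\le\frac{100K^2}{\gamma^6},
\]
and \eqref{Q} completes the proof. $\square$

\begin{remark}{\rm
If $r=0$, then \eqref{dual} gives $\kappa_L\le\kappa_L^S/\gamma$ at once. This is the type of bound known for linear systems \cite{Rump,RS}. Exponents larger than one are therefore caused by the residual.
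}\end{remark}

\begin{remark}{\rm
For Toeplitz matrices, the powers of $\gamma^{-1}$ cannot be replaced by a fixed polynomial in $m$ and $n$, whatever exponent is put on $\kappa^S$. To see this, fix $n$ and a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Let $A$ be the Toeplitz matrix of multiplication by $a=\sum_{i=0}^d\varphi(i/d)z^i$, so that $m=d+n$. Take $q=0$, $x=(1-z)^{n-1}$, $b=Ax$ and the relative weights, and let $d\to\infty$.

The coefficients of $d^j(1-z)^ja$ are $\varphi^{(j)}(i/d)+O(1/d)$, and the derivatives of $\varphi$ are linearly independent. So for $w=\sum_{j<n}c_jd^j(1-z)^j$, the norm $\|Aw\|$ has exact order $\sqrt d\,\|c\|$, and $\|(Aw)x\|=O(d^{1-n}\|Aw\|)$. In particular, $\|b\|$ and the smallest singular value $\sigma_n(A)$ have exact order $d^{3/2-n}$, while $\|A\|_F$ has exact order $\sqrt d$. Reversing $x$ changes at most its sign, and $\|Mw\|\ge\sigma_n(A)\|Aw\|$. Hence \eqref{dual} and \eqref{poly} give $\kappa^S=O(1)$. On the other hand, $\kappa\ge\|A\|_F/\sigma_n(A)$, which has order $m^{n-1}$.
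}\end{remark}

\section{Extremal Hankel and Toeplitz ILS problems}\label{sec4}

In this section $\mathbb S$ is the Hankel structure and the weights are the relative ones. The dimensions are fixed and $\ep\downarrow0$. We write $f\asymp g$ if $f/g$ stays between two positive constants. Both constructions are verified through the following lemma.

\begin{lemma}\label{check}
Let $\lambda=1$ or $\lambda=\ep$, and let $A$ be Hankel with $\|A\|_F\asymp\ep^{-2}$. Let $[Z,W]$ be an $n\times n$ matrix which is bounded and has a bounded inverse. Let $x$ and $s$ be vectors. Assume that:
\begin{enumerate}
\item[(i)] $AZ=YD$, where $D$ is diagonal, $D^{-1}=O(\ep)$, and $Y$ tends to a matrix $Y_*$ with $Y_*^TJY_*$ positive definite;
\item[(ii)] $AW=O(1)$, $Y^TJAW=0$, and $W^TMW$ is diagonal with diagonal entries $\asymp\lambda$;
\item[(iii)] $\|x\|\asymp1$, $Ax=O(\lambda/\ep)$, $s=O(1)$ and $A^Ts=0$;
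\item[(iv)] $sw-(JAw)x=O(\ep\lambda)$ for every column $w$ of $W$, and $\|sw^T-JAwx^T\|_F\asymp1$ for one of them.
\end{enumerate}
Then, for small $\ep$, $M$ is positive definite and $x$ solves \eqref{ils} with $b=Ax+Js$. Moreover, $\kappa^S=O(\ep^{-1})$ and $\kappa\ge c\,\ep^{-2}\lambda^{-1}$ for a constant $c>0$.
\end{lemma}
\emph{Proof}. The matrix $[Z,W]^TM[Z,W]$ is block diagonal, with positive definite blocks $DY^TJYD$ and $W^TMW$. So $M$ is positive definite. Since $A^Ts=0$, the solution is $x$, and $Jr=s$. Furthermore,
\[
M^{-1}=W(W^TMW)^{-1}W^T+E,\qquad E=ZD^{-1}(Y^TJY)^{-1}D^{-1}Z^T,
\]
with $E=O(\ep^2)$ and $AE=O(\ep)$. For $v=M^{-1}y$ with $\|y\|=1$, we therefore have $sv-(JAv)x=O(\ep)$ and $Av=O(1/\lambda)$. Since $\|b\|=O(\lambda/\ep)$, \eqref{dual} and \eqref{poly} give $\kappa^S=O(\ep^{-1})$.

For the distinguished column $w$ in (iv), $[Z,W]^TMw=O(\lambda)$, so $Mw=O(\lambda)$. Taking $y=Mw/\|Mw\|$ in the unstructured form of \eqref{dual} gives the bound on $\kappa$. $\square$

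\begin{theorem}[\bf At most one negative sign]\label{exsquare}
Let $q\in\{0,1\}$, $p=4$ and $n=3$. There are Hankel ILS problems with $\kappa^S\asymp\ep^{-1}$ and $\kappa\asymp\ep^{-2}$.
\end{theorem}
\emph{Proof}. Let $A=(\eta_{i+k})$ with
\[
(\eta_0,\eta_1,\ldots)=\ep^{-1}\e+(\ep^{-2},0,0,1,-1,0,\ldots,0).
\]
Let $Z$ consist of the first two columns of $I_3$, and let $D={\rm diag}(\ep^{-2},\ep^{-1})$. Then $Y=Y_*+O(\ep)$, where the columns of $Y_*$ are the first unit vector and $\e$. Since $p-q>1$, condition (i) holds. Put
\[
w_0=z(z-1),\qquad x=z(z+1),\qquad u_0=z(z-1)^2,\qquad s_0=z(z^2-1).
\]
Direct calculation gives
\[
Aw_0=u_0=Ju_0,\qquad Y_*^Tu_0=Y_*^Ts_0=0,\qquad u_0^Ts_0=0,\qquad s_0w_0=u_0x.
\]
Let $W$ be the single column $w=w_0-ZD^{-1}(Y^TJY)^{-1}Y^Tu_0$. Then $Y^TJAw=0$, $w=w_0+O(\ep^2)$ and $Aw=u_0+O(\ep)$.

The range of $A$ is spanned by $[Y,Aw]=[Y_*,u_0]+O(\ep)$, and $[Y_*,u_0]$ has full column rank. So the orthogonal projection $s$ of $s_0$ onto $\ker A^T$ is $s_0+O(\ep)$. Hence $sw-(JAw)x=O(\ep)$, whereas $s_0w_0^T\ne u_0x^T$. Lemma \ref{check} applies with $\lambda=1$, and Theorem \ref{square} supplies the two reverse estimates. $\square$

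\medskip
For the exponent three we need a plane whose image is almost neutral for $J$. On this plane the two polynomial products must agree to second order.

\begin{theorem}[\bf Two or more negative signs]\label{excube}
Let $q\ge2$ and $p=n=36\lceil q/2\rceil+2$. There are Hankel ILS problems with $\kappa^S\asymp\ep^{-1}$ and $\kappa\asymp\ep^{-3}$.
\end{theorem}
\emph{Proof}. Put $l=\lceil q/2\rceil$, $N=18l+1$, $m'=N+l$ and $J'={\rm diag}(I_N,-I_l)$. We first work in $\R^N$ and $\R^{m'}$, writing vectors as polynomials in $t$; later $t=z^2$. Let $[f,g]=f^TJ'g$ and $\iota=(0,1,\ldots,m'-1)^T$. Note that $\e^Tf=f(1)$ and $\iota^Tf=f'(1)$.

For a monic polynomial $\pi$ of degree $N-2$, define
\[
\Pi=(t-1)\pi,\qquad R=(t-1)^2\pi,\qquad\phi_j=[R,t^jR]\quad(0\le j<l).
\]
For a polynomial $f$, let $\mathcal V_f\subseteq\R^{m'}$ be the Euclidean orthogonal complement of the multiples of $f$ of degree less than $m'$. If $\pi(1)\ne0$, then
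\[
\mathcal V_\Pi=\mathcal V_\pi\oplus\R\e,\qquad\mathcal V_R=\mathcal V_\Pi\oplus\R\iota.
\]

\emph{Step 1: a base polynomial.} Let $a=2l$, so that $N=9a+1$. Define $R$ by
\begin{equation}\label{R}
4t^NR(1/t)=4+t-2t^a-2t^{a+1}-t^{2a}-t^{3a}-t^{4a}+t^{5a}+t^{7a}-t^{8a}+t^{9a+1}.
\end{equation}
At $t=1$, the right-hand side and its first derivative vanish, and its second derivative is $58a^2+14a\ne0$. So $R=(t-1)^2\pi_*$, where $\pi_*$ is monic and $\pi_*(0)\pi_*(1)\ne0$. At $\pi=\pi_*$ the following hold.
\begin{enumerate}
\item[(a)] \emph{All $\phi_j$ vanish.} Only the leading coefficient of $R$ lies in a negative position of $J'$. Thus $16\phi_0=-16+1+8+7=0$ and, if $l\ge2$, $16\phi_1=-4+4=0$. No two exponents in \eqref{R} differ by a number $j$ with $2\le j<l$.

\item[(b)] \emph{The derivative of $\pi\mapsto(\phi_0,\ldots,\phi_{l-1})$ is onto $\R^l$.} For $0\le j<l$, varying the coefficient of $t^{3a+j}$ in \eqref{R} changes $\phi_j$, and no other $\phi_k$, to first order. Varying the coefficients of $t^{6a}$ and $t^{6a+1}$ changes no $\phi_k$ to first order. These two coefficients can be used to preserve the double zero at $1$.

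\item[(c)] \emph{The form $[\cdot,\cdot]$ is nondegenerate on $\mathcal G=\{\Pi h:\deg h\le l\}$ and positive definite on $\mathcal V_\Pi$.} By (a) and the identity $[tf,tg]=[f,g]-2f_{N-1}g_{N-1}$, the Gram matrix of $R,tR,\ldots,t^{l-1}R$ is ${\rm diag}(0,-\frac18,\ldots,-\frac18)$. Since $\deg\Pi<N$,
\begin{equation}\label{PiR}
[\Pi,R]=\Pi^T(t\Pi-\Pi)=-\tfrac12\|R\|^2=-1.
\end{equation}
These $l$ vectors and $\Pi$ form a basis of $\mathcal G$. So $\mathcal G$ is nondegenerate, with one positive and $l$ negative squares. Its complement for the form, which is $J'\mathcal V_\Pi$, is therefore positive definite. So is $\mathcal V_\Pi$, because $J'$ preserves the form.
\end{enumerate}

\emph{Step 2: nearby polynomials.} For $\pi$ near $\pi_*$, (c) gives a unique $v\in\iota+\mathcal V_\Pi$ with $[v,\mathcal V_\Pi]=0$. It depends smoothly on $\pi$. The vector $G=J'v$ is orthogonal to $\mathcal V_\Pi$, so $G=\Pi h$ with $\deg h\le l$. Put $F=\pi h$ and $\theta=[G,G]$. Then
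\begin{equation}\label{theta}
G=(t-1)F,\qquad F\perp\mathcal V_\pi,\qquad\theta=\iota^TG=\e^TF=\pi(1)h(1).
\end{equation}
Since $v\in\mathcal V_R$, we also have
\begin{equation}\label{GR}
[G,t^jR]=0\qquad(0\le j<l).
\end{equation}
At $\pi_*$, consider the map $\mathcal L g=([\Pi g,t^jR])_{j<l}$ on polynomials of degree at most $l$. By (a) and (c), its kernel is $\R(t-1)$. Hence, at $\pi_*$, there is $c\ne0$ with
\begin{equation}\label{base}
G=cR,\qquad F=c\Pi,\qquad\theta=0,\qquad[F,G]=-c^2,
\end{equation}
where the last equality uses \eqref{PiR}.

Let a dot denote the derivative at $\pi_*$ in a direction $\dot\pi$. Then $\dot G=c\dot R+\Pi\dot h$, and differentiating \eqref{GR} gives $\mathcal L\dot h=-c\dot\phi$. By (b), $\dot h$ can therefore be prescribed arbitrarily modulo $\R(t-1)$. Now $\dot\theta=\pi_*(1)\dot h(1)$, and the last entry of $G$ is $h_l$, the coefficient of $t^l$ in $h$. So $\dot\theta$ can be given any value. If $l\ge2$, the last entry of $G$ vanishes at $\pi_*$, and its derivative can be prescribed independently of $\dot\theta$.

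\emph{Step 3: two shifted Hankel matrices.} In this step $\pi$ is near $\pi_*$, and all estimates are uniform in $\pi$. Let the columns of $V$ be a basis of $\mathcal V_\pi$ depending smoothly on $\pi$, and write $v=\iota+\alpha\e+Vy$. Define $d_0=d_1=0$ and
\begin{equation}\label{d}
d_{i+2}-2d_{i+1}+d_i=\alpha\binom i2-(\alpha-1)\binom{i+1}2-(J'F)_i\qquad(0\le i<m').
\end{equation}
Define sequences $\zeta$ and $\omega$ by
\[
\sum_k\pi_k\zeta_{i+k}=0,\qquad\sum_k\pi_k\omega_{i+k}=\binom i2+\ep d_i\qquad(0\le i\le m'+1).
\]
Their first $N-2$ terms are $(0,\ldots,0,1)$ and $(0,\ldots,0)$, respectively. Set
\[
\chi_i=\ep^{-2}\zeta_i+\frac1{\ep\,\pi(1)}+\omega_i,\qquad H_j=(\chi_{i+k+j})\in\R^{m'\times N}\quad(j=0,1).
\]

The columns of $(\zeta_{i+k+j})$ lie in $\mathcal V_\pi$, and this matrix annihilates $\pi$. Its leading block of order $N-2$ is nonsingular. Indeed, for $j=0$ the block is antitriangular with unit antidiagonal. Passing to $j=1$ multiplies it by a companion matrix of $\pi$, and $\pi(0)\ne0$. Since $\pi(1)\ne0$, the matrix maps $\{f:\deg f\le N-2,\ f(1)=0\}$ bijectively onto $\mathcal V_\pi$. Let $Z_j$ be the preimage of $V$. Then
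\begin{align*}
Y_j&:=H_j[\ep^2Z_j,\ \ep\pi]=\left[V,\ \e+\ep\left(\tbinom{i+j}2\right)_i\right]+O(\ep^2),\\
H_j\Pi&=\iota+j\e+\ep\,(d_{i+j+1}-d_{i+j})_i .
\end{align*}
Put $\widehat W_j=\Pi+\ep(\alpha-j)\pi+\ep^2Z_jy$ and $\widehat U_j=J'H_j\widehat W_j$. We obtain
\[
H_j\widehat W_j=v+\ep\left(d_{i+j+1}-d_{i+j}+(\alpha-j)\tbinom{i+j}2\right)_i+O(\ep^2).
\]
So $\widehat U_j=G+O(\ep)$, and \eqref{d} gives $\widehat U_1=\widehat U_0-\ep F+O(\ep^2)$. It follows that $Y_j^T\widehat U_j=O(\ep)$ and, by \eqref{theta},
\[
Y_1^T\widehat U_1-Y_0^T\widehat U_0=\ep\begin{bmatrix}0\\ \iota^TG\end{bmatrix}-\ep\begin{bmatrix}V^TF\\ \e^TF\end{bmatrix}+O(\ep^2)=O(\ep^2).
\]
By (c), the vectors $c_j=(Y_j^TJ'Y_j)^{-1}Y_j^T\widehat U_j$ are $O(\ep)$, and they differ by $O(\ep^2)$. Define
\[
W_j=\widehat W_j-[\ep^2Z_j,\ \ep\pi]c_j,\qquad U_j=J'H_jW_j=\widehat U_j-J'Y_jc_j.
\]
Then $Y_j^TU_j=0$, and
\begin{equation}\label{UW}
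\begin{aligned}
W_0&=\Pi+O(\ep),&\qquad W_1&=W_0-\ep\pi+O(\ep^2),\\
U_0&=G+O(\ep),&\qquad U_1&=U_0-\ep F+O(\ep^2).
\end{aligned}
\end{equation}
Moreover, $U_j$ is a smooth function of $(\pi,\ep)$ near $(\pi_*,0)$, and it equals $G$ at $\ep=0$.

\emph{Step 4: the solution and the residual.} Take $\pi=\pi_*+\ep\dot\pi$. By smoothness, $[U_j,U_j]=\ep(\dot\theta+C_j)+O(\ep^2)$, where $C_j$ does not depend on $\dot\pi$. If $l\ge2$, the last entry of $U_1$ is likewise $\ep(\dot h_l+C_2)+O(\ep^2)$. By Step 2, we can fix $\dot\pi$ so that
\begin{equation}\label{pos}
[U_0,U_0]\asymp\ep,\qquad[U_1,U_1]\asymp\ep,\qquad\text{and, if }l\ge2,\quad(U_1)_{m'-1}=O(\ep^2).
\end{equation}

By \eqref{base} and \eqref{pos}, the number $\nu=[U_0,U_0]/[F,U_0]$ is $O(\ep)$. The vector $U_0-\nu F$ is orthogonal to $H_0W_0=J'U_0$. Also $Y_0^T(U_0-\nu F)=-\nu Y_0^TF=O(\ep^2)$, by \eqref{theta} and $\theta=O(\ep)$. The columns of $[Y_0,H_0W_0]$ span the range of $H_0$ and tend to a basis of $\mathcal V_R$. So the orthogonal projection $S$ of $U_0-\nu F$ onto $\ker H_0^T$ satisfies
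\[
S=U_0-\nu F+O(\ep^2).
\]
Put $X=W_0-\nu\pi$. Then $H_0X=O(1)$. By \eqref{UW} and $G\pi=F\Pi$,
\begin{equation}\label{cancel}
SW_j-U_jX=(\nu-j\ep)(U_0\pi-FW_0)+O(\ep^2)=O(\ep^2)\qquad(j=0,1).
\end{equation}

\emph{Step 5: interleaving.} First let $q=2l$. Let $A=(\eta_{i+k})\in\R^{2m'\times2N}$, where $\eta_{2i}=\chi_i$ and $\eta_{2i+1}=0$. Then $\|A\|_F\asymp\ep^{-2}$. For $j=0,1$, the matrix $A$ maps $z^jf(z^2)$ to $z^j(H_jf)(z^2)$, and $J$ acts as $J'$ on each parity class.

Take $x=X(z^2)$ and $s=S(z^2)$. Let $W$ have the two columns $w_j=z^jW_j(z^2)$. Let $Z$ have the columns $z^jf(z^2)$, where $f$ runs through the columns of $[Z_j,\pi]$ and $j=0,1$. Then $[Z,W]$ has a nonsingular limit. We check Lemma \ref{check} with $\lambda=\ep$.

Condition (i) follows from (c), condition (ii) from $Y_j^TU_j=0$ and \eqref{pos}, and condition (iii) from Step 4. The first part of (iv) is \eqref{cancel}. For the second part, $sw_1^T$ and $JAw_1x^T$ have disjoint supports and nonzero limits. Hence $\kappa^S=O(\ep^{-1})$, and $\kappa$ is at least a constant multiple of $\ep^{-3}$.

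Now let $q=2l-1$, so that $l\ge2$. Delete the last row of $A$, which is the last row of $H_1$. The matrix is still Hankel, and the even parity class is unchanged. The deleted row has a negative sign, so (i) persists. By \eqref{pos}, $U_1$ and $Y_1^TU_1$ change by $O(\ep^2)$. Repeating the orthogonalization of Step 3 restores $Y_1^TU_1=0$ and changes $U_1$ and $W_1$ by $O(\ep^2)$. So Lemma \ref{check} applies again.

In both cases, Theorem \ref{cube} supplies the two reverse estimates. $\square$

\begin{remark}{\rm
In these examples $\kappa/\kappa^S\asymp(\kappa^S)^2$. Thus the exponent $2$ in \eqref{main} cannot be lowered for any $q\ge2$.
}\end{remark}

\section{The corresponding results for the TLS problem}\label{sec5}

Let $m>n$, and let $\sigma$ be the smallest singular value of $[A,b]$. The TLS problem is called generic if $M=A^TA-\sigma^2I_n$ is positive definite. Its solution is then $x=M^{-1}A^Tb$ \cite{GVL}, and we again assume that $x\ne0$. By \cite[Section 2.1 and Proposition 1]{BaG}, the residual $r=b-Ax$ and the derivative satisfy
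\begin{gather}
A^Tr=-\sigma^2x,\qquad\|r\|^2=\sigma^2(1+\|x\|^2),\label{tls}\\
x'(\Delta A,\Delta b)=M^{-1}\left(A^T+\frac{2xr^T}{1+\|x\|^2}\right)(\Delta b-\Delta A\,x)+M^{-1}\Delta A^Tr.\nonumber
\end{gather}
We use Definition \ref{def} with this derivative. As in \cite{LJ,LW}, it measures the sensitivity of the ordinary TLS solution to structured perturbations.

Let $\Omega=I_m-2rr^T/\|r\|^2$, with $\Omega=I_m$ if $r=0$, and let $\tilde r=-r$. By \eqref{tls}, $\Omega A=A+2rx^T/(1+\|x\|^2)$, and clearly $\Omega\tilde r=r$. Hence \eqref{dual} holds with $J$ and $r$ replaced by $\Omega$ and $\tilde r$.

\begin{theorem}[\bf Cube-root bound for TLS]\label{tlscube}
Let $\gamma>0$ and let \eqref{weights} hold. Then \eqref{main} holds for every generic TLS problem and every $L$. In particular, $\kappa\le34\,\gamma^{-4}(\kappa^S)^3$.
\end{theorem}
\emph{Proof}. Rescale the quantities in \eqref{dual} as in Section \ref{sec3}, and replace $\sigma$ by $\sigma/\Psi$. Then \eqref{norm} holds with $c=b$, and
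\[
M=A^TA-\sigma^2I_n,\qquad A^T\tilde r=\sigma^2x,\qquad\|\tilde r\|\ge\sigma\|x\|,\qquad b=Ax-\tilde r.
\]
The proof of Lemma \ref{lem} uses only \eqref{dual}, \eqref{norm}, the positive definiteness of $M$ and the orthogonality of $J$. So the lemma holds with $\Omega$ and $\tilde r$. To repeat the proof of Theorem \ref{cube}, it remains to verify \eqref{two}. For every $v$,
\[
\|Av-\tilde r\|^2\ge v^TMv+\sigma^2\|v-x\|^2\ge v^TMv.
\]
Taking $v=w$ gives $w^TMw\le\delta^2$. Taking $v=x$ gives $\mu_1\le\beta^2$, and then \eqref{L1} gives $\rho\le2\beta K/\gamma$. $\square$

\begin{theorem}[\bf An extremal TLS problem]\label{tlsex}
There are generic TLS problems with a Hankel matrix $A\in\R^{10\times4}$ for which, under Hankel perturbations, $\kappa^S\asymp\ep^{-1}$ and $\kappa\asymp\ep^{-3}$. This holds both for the relative weights and for $\Psi=\beta=\|[A,b]\|_F$.
\end{theorem}
\emph{Proof}. Let $A=(\eta_{i+k})$ with
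\[
(\eta_0,\ldots,\eta_{12})=\ep^{-1}\big((-1)^i\big)_i+(2\ep,\,1+\ep,\,0,\,1,\,0,\,-1,\,0,\,-1,\,0,\,1,\,0,\,1-\ep,\,-2\ep).
\]
Let $\mathbf k=(1,-1,\ldots,1,-1)\in\R^{10}$. We use the following orthogonal basis $w_j$ of $\R^4$ and its images $u_j=Aw_j$:
\begin{align*}
w_1&=(1,1,-1,-1),&u_1&=(3\ep,\ep,2,2,0,0,-2,-2,\ep,3\ep),\\
w_2&=(1,-1,-1,1),&u_2&=(\ep,\ep,-2,2,0,0,2,-2,-\ep,-\ep),\\
w_3&=(1,1,1,1),&u_3&=(2+3\ep,2+\ep,0,0,-2,-2,0,0,2-\ep,2-3\ep),\\
w_4&=(1,-1,1,-1),&u_4&=4\ep^{-1}\mathbf k+(\ep-2,\ep+2,0,0,2,-2,0,0,\ep-2,\ep+2).
\end{align*}
In this basis $A^TA$ has the matrix
\[
\Gamma=\tfrac14(u_i^Tu_j)=\begin{bmatrix}4+5\ep^2&0&4\ep&2\ep^2\\0&4+\ep^2&2\ep^2&0\\4\ep&2\ep^2&6+5\ep^2&4\\2\ep^2&0&4&40\ep^{-2}+O(\ep^{-1})\end{bmatrix}.
\]
Put $u=u_1-4\ep\e$ and $g=A^Tu$. The numbers $\e^Tu_j$ are $8\ep$, $0$, $4$ and $4\ep$, so
\[
\|u\|^2=16+116\ep^2,\qquad g=(4-3\ep^2)w_1-2\ep^2w_4.
\]
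Define
\[
\sigma^2=\frac{\|g\|^2+\ep^4}{\|u\|^2}=4-35\ep^2+O(\ep^4),\qquad x=\ep^{-2}g,\qquad r=-\ep^{-2}\sigma^2u,\qquad b=Ax+r.
\]
These quantities satisfy \eqref{tls}, and hence $b^Tr=\sigma^2$. So $(x^T,-1)^T$ is an eigenvector of $[A,b]^T[A,b]$ with eigenvalue $\sigma^2$. With $D={\rm diag}(\ep^{-1},\ep^{-1},1,\ep)$,
\[
D(\Gamma-\sigma^2I_4)D\longrightarrow\begin{bmatrix}40&0&4&0\\0&36&0&0\\4&0&2&0\\0&0&0&40\end{bmatrix},
\]
which is positive definite. Thus $M$ is positive definite for small $\ep$. By interlacing, $\sigma$ is the smallest singular value of $[A,b]$. So the problem is generic and $x$ is its solution. Moreover, $b=\ep^{-1}(16\e-8\mathbf k)+O(1)$. For both choices of weights we therefore have
\begin{equation}\label{sizes}
\Psi\asymp\beta\asymp\ep^{-1},\qquad\|x\|\asymp\ep^{-2}.
\end{equation}

Next, let $v_1=w_1-2\ep w_3+\frac15\ep^3w_4$ and $V=[\ep^{-2}v_1,\ \ep^{-2}w_2,\ w_3,\ \ep^2w_4]$. In the basis $w_j$, the matrix $MV$ is
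\[
\begin{bmatrix}32&0&0&0\\0&36&0&0\\0&2&2&0\\O(1)&0&4&40\end{bmatrix}+O(\ep).
\]
So $M^{-1}=VC$ with $C$ bounded. In particular, $AM^{-1}=O(\ep^{-2})$.

The matrix to which $\PS$ is applied in \eqref{dual} is now $-\ep^{-2}(\sigma^2uw^T+\Omega Aw\,g^T)$. Up to the factor $-\ep^{-2}$, its associated polynomial is
\[
\Phi(w)=\sigma^2uw+(\Omega Aw)g,\qquad\text{where}\quad\Omega Aw=Aw-\frac{2g^Tw}{\|u\|^2}\,u.
\]
We show that $\Phi$ is bounded on the columns of $V$. This is clear for the last two.

For $w_2$ we have $\Omega Aw_2=u_2$. Also $w_1=(1-z^2)(1+z)$ and $w_2=(1-z^2)(1-z)$, and the displayed vectors satisfy $(1-z)u+(1+z)u_2=0$. Hence
\[
\Phi(w_2)=4(uw_2+u_2w_1)+O(\ep^2)=O(\ep^2).
\]
For $v_1$, put $h=2z^2+2z^4$. Then $u=hw_1+O(\ep)$ and $2\e-u_3=hw_3+O(\ep)$. Since $g^Tv_1=16+O(\ep^2)$,
\[
\Omega Av_1=u_1-2\ep u_3-2u+O(\ep^2)=-u+2\ep hw_3+O(\ep^2).
\]
Therefore
\[
\Phi(v_1)=8\ep\,w_3(hw_1-u)+O(\ep^2)=O(\ep^2).
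\]

It follows that $\Phi(M^{-1}y)=O(1)$ for unit vectors $y$. With \eqref{dual}, \eqref{poly} and \eqref{sizes}, this gives $\kappa^S=O(\ep^{-1})$.

On the other hand, $g\perp w_2$ implies $\|\sigma^2uw_2^T+u_2g^T\|_F\asymp1$, while $Mw_2=O(\ep^2)$. So $\kappa$ is at least a constant multiple of $\ep^{-3}$. Theorem \ref{tlscube} supplies the two reverse estimates. $\square$

\section{Conclusion}\label{sec6}

We have compared the relative normwise condition numbers under Toeplitz or Hankel perturbations of $A$, and arbitrary perturbations of $b$, with the unstructured ones. The largest exponent $\alpha$ for which $\kappa^S\ge c(m,n)\,\kappa^\alpha$ holds in all dimensions is $1/2$ for the LLS problem and for the ILS problem with $q=1$. It is $1/3$ for the ILS problem with any $q\ge2$ and for the generic TLS problem. This determines, at the level of exponents, how much the structured 2-norm condition numbers of \cite{LJ,LW} can gain for these structures. We have not optimized the powers of $\gamma$ or the dimensions in Theorem \ref{excube}. Structured right-hand sides and the mixed and componentwise condition numbers are not covered.

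\begin{thebibliography}{99}\small
\bibitem{BaG} M. Baboulin, S. Gratton, A contribution to the conditioning of the total least-squares problem, SIAM J. Matrix Anal. Appl. 32 (2011) 685--699; arXiv:1012.5484.
\bibitem{BHP} A. Bojanczyk, N. J. Higham, H. Patel, Solving the indefinite least squares problem by hyperbolic QR factorization, SIAM J. Matrix Anal. Appl. 24 (2003) 914--931.
\bibitem{BoG} A. B\"ottcher, S. Grudsky, Structured condition numbers of large Toeplitz matrices are rarely better than usual condition numbers, Numer. Linear Algebra Appl. 12 (2005) 95--102.
\bibitem{CGS} S. Chandrasekaran, M. Gu, A. H. Sayed, A stable and efficient algorithm for the indefinite linear least-squares problem, SIAM J. Matrix Anal. Appl. 20 (1998) 354--362.
\bibitem{GVL} G. H. Golub, C. F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17 (1980) 883--893.
\bibitem{Grcar} J. F. Grcar, Unattainability of a perturbation bound for indefinite linear least squares problems, arXiv:1004.4921.
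\bibitem{LJ} B. Li, Z. Jia, Some results on condition numbers of the scaled total least squares problem, Linear Algebra Appl. 435 (2011) 674--686.
\bibitem{LW} H. Li, S. Wang, On the partial condition numbers for the indefinite least squares problem, arXiv:1605.05164.
\bibitem{Mahler} K. Mahler, An application of Jensen's formula to polynomials, Mathematika 7 (1960) 98--100.
\bibitem{Rump} S. M. Rump, Structured perturbations. Part I: Normwise distances, SIAM J. Matrix Anal. Appl. 25 (2003) 1--30.
\bibitem{RS} S. M. Rump, H. Sekigawa, The ratio between the Toeplitz and the unstructured condition number, Oper. Theory Adv. Appl. 199 (2010) 397--419.
\bibitem{XWQ} W. Xu, Y. Wei, S. Qiao, Condition numbers for structured least squares problems, BIT 46 (2006) 203--225.
\end{thebibliography}

\end{document}
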